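# Caching under Freshness Constraints: How Much of the Knapsack Bound Can a Policy Attain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poojary, Moharir and Jagannathan bounded the hit probability of a cache whose contents go stale after fixed lifetimes. Their bound ignores the cache size $m$, and their asymptotic optimality theorem covers a Zipf regime in which almost every request is a hit. We study how much of the sharper, capacity-aware knapsack bound an online policy can guarantee, for independent requests with arbitrary known popularities and lifetimes. Under Poisson requests the answer is exactly the $m$-unit prophet constant $\gamma_m$, for every $m$. In the original slotted model the answer lies between $\gamma_m-2\eta^{1/4}$ and $\gamma_m$, where $\eta$ bounds the rate at which an infinite cache fetches any single content. With no condition on $\eta$ it is $1-\Theta(1/\sqrt m)$. When all lifetimes are equal, the answer is $1-e^{-m}m^m/m!$, exactly for Poisson requests and in the limit of long lifetimes for slotted requests.

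## I. Introduction

A cache that serves time-sensitive data loses hits because copies go stale and because space is limited. Poojary, Moharir and Jagannathan [1] quantified the first effect. If content $i$ has popularity $p_i$ and freshness specification $F(i)$, then no policy has hit probability above

$$P^U=\sum_i p_i\,h^U(i),\qquad h^U(i)=\frac{(F(i)-1)p_i}{1+(F(i)-1)p_i}.$$

They proved that the Least Popular (LP) policy attains this bound asymptotically when requests are Zipf with exponent greater than one and both the cache size and a common freshness parameter tend to infinity [1, Theorems 2 and 4].

In that regime the hit probability tends to one. Outside it, $P^U$ may be far from attainable. For $n$ equally popular contents and large $F$, it is close to one, while a cache of size $m$ achieves at most $m/n$. Adding the capacity constraint gives a knapsack bound. This paper studies the fraction of that bound which can be guaranteed, and constructs policies that guarantee it.

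### A. Related Work

Hasslinger *et al.* [2], [3] discuss knapsack bounds for caches with validity timers and propose a score-based policy intended to approach the upper bound. We claim no novelty for the bound itself. In a different model, with ageing costs, Abolhassani *et al.* [4] relax the capacity constraint, and Koley and Singh [5] derive a Whittle index policy. Evicting the copy that expires first is proposed in [6]. The accuracy of the characteristic time approximation, the other topic of [1], is studied in [7] and is not our subject.

The closest guarantees known to us concern loss systems with $m$ reusable servers. Levi and Radovanović [8] compare an admission policy with a knapsack bound, and Aminian, Niazadeh and Nuti [9] extend guarantees of this kind to general constraints. For $m$ identical servers, the resulting fraction is one minus Erlang's blocking probability at load $m$. Those policies never eject an admitted customer. We use eviction to do better, and we prove a converse for all online policies.

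Our constants come from prophet inequalities. The constant $\gamma_m$ was bounded by Alaei [10], appeared in [11], and was shown to be tight for its selection problem by Jiang, Ma and Zhang [12]. Arnosti and Ma [13] proved the guarantee $\varphi_m=1-e^{-m}m^m/m!$ for random arrival order.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Erlang guarantee | 0.5 | 0.6 | 0.6538 | 0.6893 |
| $\gamma_m$ (from [12]) | 0.5 | 0.6148 | 0.6741 | 0.7120 |
| $\varphi_m$ | 0.6321 | 0.7293 | 0.7760 | 0.8046 |

These selection problems are played once. A cache must solve one at every instant, and it cannot recover an evicted copy at will. Our main step is to encode the optimal selection rule as nested quotas, which a cache can maintain over time. Nested constraints are used for one-shot selection in [14]. The matroid facts we need are classical [15].

### B. Our Contributions

1. We give a policy that attains the fraction $\gamma_m$ of the knapsack bound under Poisson requests, and $\gamma_m-2\eta^{1/4}$ under slotted requests. The parameter $\eta$ is at most both $\max_i p_i$ and $1/\min_i F(i)$.
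2. We show that no online policy guarantees more than $\gamma_m$ in either model, however small $\eta$ is.
3. For every slotted system we attain the fraction $\max\{1/2,\,1-54/\sqrt m\}$. Each of the five policies in [1] has worst-case fraction zero.
4. For equal lifetimes we identify the constant as $\varphi_m$. In the slotted model this holds as the lifetime tends to infinity.

### C. Organisation

Sections II and III give the model and the metrics. Section IV states the upper bound and evaluates the earlier policies. Section V presents our policies and theorems. Section VI contains the proofs, and Section VII concludes.

## II. System Model

### A. Server and Storage Model

There are $n$ contents of unit size and a cache of size $m$, initially empty. Content $i$ has popularity $p_i$ and *lifetime* $L_i$, where $p_1\ge\dots\ge p_n>0$ and $\sum_i p_i=1$.

### B. Request Arrival Model

The *slotted model* is that of [1]. One request arrives in each slot, drawn independently from $p$. Here $L_i=F(i)-1$ is a positive integer, and a copy fetched in slot $t$ is fresh in slots $t+1,\dots,t+L_i$.

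In the *Poisson model*, the requests for the contents form independent Poisson processes of rates $p_i$. A copy fetched at time $t$ is fresh during $(t,t+L_i]$.

### C. Service Model

A request is a hit if a fresh copy is cached. Otherwise, and only then, a new copy is fetched. A policy may store or discard that copy, even when space is free, and may evict cached copies. Policies know $p$ and $L$ and may randomize, but they do not see future requests.

## III. System Performance Metrics

The hit-rate $h_{\mathcal A}(i)$ is the expected long-run fraction of time during which policy $\mathcal A$ holds a fresh copy of $i$. Since requests are independent of the past, the hit probability is

$$\mathbb P_{\mathcal A}(\text{hit})=\sum_i p_i\,h_{\mathcal A}(i).$$

If the limits do not exist, we take the upper limit of the sum. They exist for all the policies we construct. Let $P^*=\sup_{\mathcal A}\mathbb P_{\mathcal A}(\text{hit})$.

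In the slotted model, the largest rate at which an infinite cache fetches a single content is

$$\eta=\max_i\frac{h^U(i)}{L_i}=\max_i\frac{p_i}{1+L_ip_i}\le\min\Big\{p_1,\ \frac1{\min_iF(i)}\Big\}.$$

## IV. A Capacity-Aware Upper Bound and the Performance of Earlier Policies

In both models put $h^U(i)=L_ip_i/(1+L_ip_i)$, and define

$$U=\max\Big\{\sum_i p_ix_i:\ 0\le x_i\le h^U(i),\ \sum_i x_i\le m\Big\}.\tag{1}$$

Unless stated otherwise, $x$ denotes a maximizer. It is found by filling the capacity in order of popularity.

**Proposition 1.** *In both models, $P^*\le U\le P^U$.*

The policies of [1] are LP, Least Recently Used (LRU), their versions M-LP and M-LRU which first remove stale copies, and Least Expected Hits (LEH). The last keeps the copies with the largest product of popularity and remaining lifetime.

**Proposition 2.** *For every $m$ and each of these five policies, the infimum of $\mathbb P_{\mathcal A}(\mathrm{hit})/U$ over slotted systems is zero.*

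## V. Policies with Guaranteed Performance

### A. The Prophet Constant

Suppose that items $r,r-1,\dots,1$ are inspected in this order. Item $i$ is present independently with probability $y_i$ and has value $v_i\ge0$. Let $V_i(k)$ be the largest expected value that can be collected online from items $i,\dots,1$ with at most $k$ selections. Put $\Delta_i(k)=V_i(k)-V_i(k-1)$. Then $V_0\equiv0$ and

$$V_i(k)=V_{i-1}(k)+y_i\,g_i(k),\qquad g_i(k)=\big(v_i-\Delta_{i-1}(k)\big)^+\ \ (k\ge1),\quad g_i(0)=0.\tag{2}$$

Define

$$\gamma_m=\inf\Big\{\frac{V_r(m)}{\sum_i v_iy_i}:\ r\ge1,\ \ \sum_i y_i\le m,\ \ \sum_i v_iy_i>0\Big\}.\tag{3}$$

This is the tight $m$-unit prophet constant relative to the linear relaxation, computed in [12]. It satisfies $1-1/\sqrt{m+3}\le\gamma_m\le\varphi_m$ [10], [12], so $1-\gamma_m=\Theta(1/\sqrt m)$. The proofs of Theorems 1 and 2 use only the definition (3).

### B. Nested Quota (NQ) Policy

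We first describe a template. Its inputs are a number $\varepsilon\in[0,1)$, targets $y_i\le(1-\varepsilon)h^U(i)$, and a matroid of rank at most $m$ on the contents. Put

$$q_i=\frac{y_i}{L_i(1-y_i)}\le(1-\varepsilon)p_i.$$

> **Template.**
> 1. *Tag* each request for $i$ independently with probability $q_i/p_i$.
> 2. A tagged request for $i$ that arrives while $i$ is not live is a *birth*. It makes $i$ *live* for the next $L_i$ slots (or time units), whether or not $i$ stays cached.
> 3. Remove a cached copy when its live period ends. In the slotted model, do this after serving the request of its last slot and before Step 4.
> 4. At a birth, add the fetched copy. If the cached set becomes dependent, evict an earliest-expiring member of its unique circuit.
> 5. Discard every other fetched copy.

Only live contents are cached. A birth is therefore a miss, and its copy is fresh throughout the live period.

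> **NQ Definition.** Take $\varepsilon=0$ in the Poisson model and $\varepsilon=\eta^{1/4}$ in the slotted model. Put $y=(1-\varepsilon)x$ and compute (2) with $v_i=p_i$. Give content $i$ the *level*
> $$\theta_i=\#\{k\in\{1,\dots,m\}:\ p_i\ge\Delta_{i-1}(k)\}.$$
> Call a set independent if, for each $k=0,\dots,m$, it has at most $k$ contents of level at most $k$. Run the template with this matroid.

For NQ, Step 4 finds the smallest $k$ whose quota is exceeded and evicts the earliest-expiring copy of level at most $k$. The levels take $O(nm)$ operations to compute.

**Theorem 1.** *For all $m$, $n$, popularities and lifetimes,*

$$\mathbb P_{NQ}(\mathrm{hit})\ \ge\ \begin{cases}\gamma_m\,U&\text{in the Poisson model},\\ (\gamma_m-2\eta^{1/4})\,U&\text{in the slotted model}.\end{cases}$$

The guarantee can also be given to every content simultaneously.

**Corollary 1.1.** *For any feasible point $x$ of (1), some randomized policy has $h(i)\ge\gamma_mx_i$ for all $i$ in the Poisson model. In the slotted model the same holds with $\gamma_m-2\eta^{1/4}$ in place of $\gamma_m$.*

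The next theorem shows that $\gamma_m$ cannot be improved.

**Theorem 2.** *In either model, for every $m$ and $\delta>0$, there is a system with $p_1\le\delta$ and $P^*\le(\gamma_m+\delta)U$.*

Thus $\inf P^*/U=\gamma_m$ in the Poisson model. Over slotted systems with $\eta\le\eta_0$, the infimum lies in $[\gamma_m-2\eta_0^{1/4},\gamma_m]$.

### C. A Guarantee for Every Slotted System

**Theorem 3.** *In every slotted system, an explicit policy has hit probability at least $\max\{1/2,\ 1-54/\sqrt m\}\,U$.*

Together with Theorem 2, this shows that the infimum of $P^*/U$ over all slotted systems is $1-\Theta(1/\sqrt m)$, and is exactly $1/2$ for $m=1$. In particular, asymptotic optimality needs only $m\to\infty$, with no assumption on the popularities or the freshness specifications.

### D. A Common Freshness Parameter

The asymptotic analysis in [1] assumes equal lifetimes. In that case the constant is different.

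**Theorem 4.** *Suppose that $L_i=L$ for all $i$. Then $P^*\ge\varphi_mU$ in the Poisson model, and $P^*\ge(\varphi_m-3mL^{-1/5})U$ in the slotted model. The infimum of $P^*/U$ over all such Poisson systems is $\varphi_m$. For fixed $m$, the infimum over slotted systems with lifetime $L$ tends to $\varphi_m$ as $L\to\infty$.*

## VI. Proof of Main Results

In the examples below, $\kappa$ is a small parameter. Any popularity not assigned to a named class is divided among *filler* contents of popularity at most $\kappa^2$. These contribute at most $m\kappa^2$ to any hit probability.

### A. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $a_i$ be the expected time, up to $T$, during which a fresh copy of $i$ is cached. The expected numbers of hits and misses for $i$ are $p_ia_i$ and $p_i(T-a_i)$. Each miss supplies at most $L_i$ units of fresh time, so $a_i\le L_ip_i(T-a_i)$. Also $\sum_i a_i\le mT$. Hence $a/T$ is feasible in (1). The inequality $U\le P^U$ is immediate. ∎

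*Proof of Proposition 2.* Consider first the four policies other than LEH, and take two classes of contents:

- Class 1 has individual popularity $2\kappa$, total popularity $\alpha$, and lifetime $m$.
- Class 2 has individual popularity $\kappa$, total popularity $1/\Lambda$, and lifetime $\Lambda$.

Class 2 alone gives $U\ge\kappa/(1+\kappa\Lambda)$.

Call $m$ consecutive slots a *burst* if each requests a class-1 content that was not requested in the preceding $m$ slots. When a burst ends, none of the four policies holds a class-2 copy. For small $\kappa$, a block of $m$ slots is a burst with conditional probability at least $(\alpha/2)^m$. A class-2 copy therefore stays for at most $m(2/\alpha)^m$ slots in expectation, and

$$\mathbb P(\text{hit})/\kappa\le 2\alpha m+m(2/\alpha)^m/\Lambda+m\kappa .$$

Let $\kappa\to0$, then $\Lambda\to\infty$, then $\alpha\to0$, through values that give integer class sizes.

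For LEH, take two classes of total popularity $1/2$ each. Class 1 has individual popularity $\kappa$ and lifetime $1$. Class 2 has individual popularity $\kappa^2$ and lifetime $\kappa^{-2}$. Then $U\ge\kappa/(2+2\kappa)$.

Class-2 copies of age at most $\kappa^{-2}/2$ have score at least $1/2$ and outrank all other copies. Each slot is a class-2 miss with conditional probability at least $1/2-m\kappa^2$. So with probability $1-o(1)$ the cache is filled by such copies, and $\mathbb P(\text{hit})=o(\kappa)$. ∎

### B. Three Lemmas

**Lemma 1.** *Under the template, at all times and for every $u$, the cached contents that expire at or after $u$ span the live contents that expire at or after $u$. In particular, the cached set is a basis of the live set.*

*Proof.* The claim holds initially. It is preserved when the earliest live periods end, and when a newborn content is added to both sets. Suppose that $e$ is then evicted from a circuit. If $u$ exceeds the expiry of $e$, the two sets for $u$ do not change. Otherwise all other members of the circuit expire at or after $u$. They span $e$, so the span does not change. ∎

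**Lemma 2.** *For any values $v_i\ge0$, the quantity $\Delta_i(k)$ is nonnegative, nonincreasing in $k$ and nondecreasing in $i$. Hence $g_i$ is nondecreasing, with values in $[0,v_i]$.*

*Proof.* This standard fact follows by induction on $i$. Put $\Delta_i(0)=\infty$. By (2) and the induction hypothesis,

$$\Delta_i(k)=(1-y_i)\Delta_{i-1}(k)+y_i\operatorname{median}\{\Delta_{i-1}(k),\,v_i,\,\Delta_{i-1}(k-1)\}.$$

Thus $\Delta_{i-1}(k)\le\Delta_i(k)\le\Delta_{i-1}(k-1)$, which gives all the claims. ∎

We now describe the steady state of the template, taking $\varepsilon>0$ in the slotted model. An interval of length $\max_iL_i$ without tagged requests empties the system. The system therefore has a unique stationary version, which is a function of the past tagged requests and gives the long-run averages.

Let $A_i$ indicate that $i$ is live at time $0$. The births of $i$ occur at rate $q_i(1-\mathbb EA_i)$, and each lasts for $L_i$. Hence $\mathbb EA_i=y_i$, and the birth rate is $q_i(1-y_i)=y_i/L_i$.

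In the Poisson model the $A_i$ are independent. In the slotted model the contents compete for slots, and we must control the resulting dependence. Let $Z_t$ be the content tagged in slot $t$, or *blank* if there is none. The $Z_t$ are i.i.d. and are blank with probability at least $\varepsilon$. The live periods of $i$ depend only on the sequence $\xi_i(t)=\mathbf 1\{Z_t=i\}$. Let $D_i(t)$ indicate that $i$ is not live in slot $t$.

For a function $G\ge0$ of the sequences $(\xi_j)_{j\ne i}$, let $G^{(t)}$ be its value after slot $-t$ is made blank. Then $G^{(t)}$ is independent of $Z_{-t}$, and it equals $G$ when $Z_{-t}=i$. Since $A_i\le\sum_{t=1}^{L_i}\xi_i(-t)$,

$$\mathbb E[A_iG]\le q_i\sum_{t=1}^{L_i}\mathbb E\,G^{(t)}.\tag{4}$$

**Lemma 3.** *The following hold in the slotted model.*

*(a) If $Y$ is a bounded function of $\xi_i$ and $G$ is a bounded function of $(\xi_j)_{j\ne i}$, then*
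$$\operatorname{Cov}(Y,G)^2\le (q_i/\varepsilon)\operatorname{Var}Y\,\operatorname{Var}G.$$

*(b) If $G\in[0,1]$ is a nondecreasing function of $(A_j)_{j\ne i}$, then $\operatorname{Cov}(A_i,G)\le y_i(\eta/\varepsilon)^{1/3}$.*

*(c) If $N=\sum_{i\in S}A_i$ has mean $s$, then $\mathbb E\,e^{\lambda(N-s)}\le e^{2\lambda^2s}$ for $0\le\lambda\le1/2$.*

*Proof.* (a) Consider first a single slot, and let $Z'$ be $Z$ with $i$ replaced by a blank. It is blank with probability $a\ge\varepsilon+q_i$. If a centered function $G$ of $Z'$ takes the value $b$ at a blank, then $\operatorname{Cov}(\xi_i,G)=q_ib$. If $a=1$, then $b=0$. Otherwise

$$\operatorname{Var}G\ge\frac{b^2a}{1-a}\ge\frac{b^2\varepsilon}{1-q_i}.$$

Every function of one indicator is affine, so (a) holds for a single slot.

In general, expand $Y$ and $G$ into their Doob martingale differences along $(Z_t)$. Given the past, the differences at slot $t$ are functions of $\xi_i(t)$ and of $Z'_t$, respectively. Apply the single-slot bound conditionally, sum over $t$, and use Cauchy–Schwarz. This is Witsenhausen's tensorization of maximal correlation [16].

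(b) Part (a) and $q_i(1-y_i)=y_i/L_i$ give

$$|\operatorname{Cov}(A_i,G)|\le\frac{y_i}{2\sqrt{\varepsilon L_i}}.\tag{5}$$

For short lifetimes we use monotonicity instead. Blanking slot $-t$ affects only a content $j$ born in that slot. If $G^{(t)}>G$, this content must be live at time $0$ after the blanking. It must then have another tagged request between slots $-t$ and $0$. Each birth rate is at most $\eta$, so for $t\le L_i$ this has probability at most $\sum_j\eta L_iq_j\le\eta L_i$.

Put $u=\eta L_i$ and note that $y_i\le u$. If $u\le1/3$, then (4) gives

$$\operatorname{Cov}(A_i,G)\le\frac{y_i}{1-y_i}(\mathbb EG+u)-y_i\,\mathbb EG\le y_i\,\frac{y_i+u}{1-y_i}\le3uy_i.$$

If $u>1/3$, the same bound follows from $\operatorname{Cov}(A_i,G)\le y_i$. Combining it with (5),

$$\operatorname{Cov}(A_i,G)\le y_i\,(3\eta L_i)^{1/3}\Big(\frac1{2\sqrt{\varepsilon L_i}}\Big)^{2/3}\le y_i\Big(\frac\eta\varepsilon\Big)^{1/3}.$$

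(c) The remaining live time of $i$ is a Markov chain driven by $\xi_i$. So the Doob difference of $A_i$ at slot $-t$ is $D_i(-t)(\xi_i(-t)-q_i)\,e_i(t)$, with deterministic $e_i(t)\in[-1,1]$. Summing the variances and dividing by $1-y_i$ gives

$$q_i(1-q_i)\sum_{t\ge1}e_i(t)^2=y_i.$$

For constants $c_i$, the inequalities $2|c_ic_j|\le c_i^2+c_j^2$ and $\sum_{j\ne i}q_j\le1-q_i$ give

$$\operatorname{Var}\Big(\sum_i c_i\xi_i(t)\Big)\le2\sum_i q_i(1-q_i)c_i^2.$$

The Doob differences of $N$ thus have conditional variances bounded by deterministic numbers with sum at most $2s$. They are also bounded by $2$ in absolute value. Apply $e^z\le1+z+z^2$, valid for $z\le1$, to each difference in turn. Bounded convergence handles the infinite past. ∎

### C. Proof of Theorem 1 and Corollary 1.1

**Proof Outline:**

1. The cached set is a basis of the live set, so its total popularity is at least that of the lightest basis.
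2. By the choice of levels, the lightest basis is exactly the set selected by the optimal rule in (2).
3. Lemma 3 bounds the loss caused by dependence.

*Proof.* Scan the live contents in the order $n,n-1,\dots,1$, and select each one that preserves independence. This is the greedy algorithm, so it produces a basis of minimum total popularity. Let $Y_i$ indicate that $i$ is selected. By Lemma 1,

$$\mathbb P_{NQ}(\text{hit})\ge\mathbb E\sum_i p_iY_i.$$

Put $K_i=m-\sum_{j>i}Y_j$. The sum is the rank of the set of live contents with index above $i$. So $K_i$ is a nonincreasing function of $(A_j)_{j>i}$.

Lemma 2 and the ordering of the $p_i$ give $\theta_1\ge\dots\ge\theta_n$. All contents selected before $i$ therefore have level at most $\theta_i$, and a live $i$ is selected exactly when $m-K_i<\theta_i$. Since $\Delta_{i-1}(k)$ is nonincreasing in $k$, this is equivalent to

$$K_i\ge1\quad\text{and}\quad p_i\ge\Delta_{i-1}(K_i).$$

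Consequently

$$p_iY_i+V_{i-1}(K_{i-1})=V_{i-1}(K_i)+A_i\,g_i(K_i)=V_i(K_i)+(A_i-y_i)\,g_i(K_i).$$

Summing over $i$ and taking expectations,

$$\mathbb P_{NQ}(\text{hit})\ge V_n(m)+\sum_i\operatorname{Cov}\big(A_i,\,g_i(K_i)\big).\tag{6}$$

In the Poisson model the covariances vanish, and $V_n(m)\ge\gamma_mU$ by (3).

In the slotted model, apply Lemma 3(b) to $G=1-g_i(K_i)/p_i$. Since $(\eta/\varepsilon)^{1/3}=\varepsilon$, the $i$th covariance in (6) is at least $-\varepsilon p_iy_i$. Hence

$$\mathbb P_{NQ}(\text{hit})\ge(\gamma_m-\varepsilon)(1-\varepsilon)U\ge(\gamma_m-2\varepsilon)U.$$

For the corollary, fix a feasible $x$ and put $y=(1-\varepsilon)x$. The argument above applies to any weights $v_i\ge0$ in place of $p_i$, after sorting by weight. For each $v$, some level vector therefore gives $\sum_i v_ih(i)\ge(\gamma_m-2\varepsilon)\sum_i v_ix_i$. There are finitely many level vectors. By the minimax theorem, a random choice among them satisfies this inequality for all $v$ simultaneously. ∎

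### D. Proof of Theorem 2

**Proof Outline:**

1. We turn each item of a nearly extremal instance of (3) into a class of contents.
2. We separate the lifetimes of the classes widely. A policy must then commit space to a long-lived class before it learns which shorter-lived copies will be available.

*Proof.* Choose positive $v_c,y_c$ for $1\le c\le r$, admissible in (3), with

$$V_r(m)\le(\gamma_m+\delta/2)\sum_c v_cy_c.$$

Let $\Lambda>m$ be an integer. Class $c$ consists of $\lfloor y_c/(\kappa v_c\Lambda^c)\rfloor$ contents of popularity $\kappa v_c$ and lifetime $\Lambda^c$. Its total popularity is at most $y_c\Lambda^{-c}$, and the remainder is filler. The sum of $h^U$ over class $c$ is at most $y_c$ and tends to $y_c$ as $\kappa\to0$. Therefore

$$U\ge\kappa\Big(\sum_c v_cy_c-o(1)\Big).\tag{7}$$

Fix any policy. Let $H_c(t)$ count the class-$c$ contents with a fresh cached copy at time $t$, before any request at that time. Put $K_c(t)=m-\sum_{d>c}H_d(t)$. Let $N_c(t)$ count the class-$c$ requests in $[t-\Lambda^c,t)$. Then $H_c\le\min\{N_c,K_c\}$, and both the mean and the variance of $N_c$ are at most $y_c$.

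By Lemma 2, $V_{c-1}$ is concave, so

$$v_cH_c+V_{c-1}(K_c-H_c)\le V_{c-1}(K_c)+H_c\,g_c(K_c)\le V_c(K_c)+(N_c-\mathbb EN_c)\,g_c(K_c).$$

Since $K_{c-1}=K_c-H_c$, summing over $c$ gives

$$\mathbb E\sum_c v_cH_c(t)\le V_r(m)+\sum_c\operatorname{Cov}\big(N_c(t),\,g_c(K_c(t))\big).$$

The policy is online, so $N_c(t)$ is independent of $K_c(t-\Lambda^c)$. By Cauchy–Schwarz, the $c$th covariance is at most

$$v_c\sqrt{y_c\;\mathbb P\big(K_c(t)\ne K_c(t-\Lambda^c)\big)}.$$

Each request of a class $d>c$ causes at most two changes of $K_c$: one when its copy enters, and one when that copy leaves or expires. The time average of the probability above is therefore at most

$$2\Lambda^c\sum_{d>c}y_d\Lambda^{-d}\le\frac{2m}\Lambda.$$

Jensen's inequality now gives

$$P^*\le\kappa\Big(V_r(m)+\sqrt{2m/\Lambda}\,\sum_c v_c\sqrt{y_c}\Big)+m\kappa^2.$$

Compare this with (7), taking first $\Lambda$ large and then $\kappa$ small. ∎

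### E. Proof of Theorem 3

*Proof of the bound $1/2$.* We adapt the threshold argument for prophet inequalities [17], [18]. Put $\tau=U/(2m)$. Store a fetched copy of $i$ if $p_i\ge\tau$ and the slot began with fewer than $m$ fresh copies, and keep it until it expires.

Let $f$ be the long-run fraction of slots that begin with $m$ fresh copies. If $p_i\ge\tau$, then $h(i)\ge L_ip_i(1-f-h(i))$, and so $h(i)\ge(1-f)h^U(i)\ge(1-f)x_i$. Also $\sum_i h(i)\ge mf$. Hence

$$\mathbb P(\text{hit})=\tau\sum_i h(i)+\sum_i(p_i-\tau)^+h(i)\ge\tau mf+(1-f)(U-\tau m)=U/2.\qquad\blacksquare$$

*Proof of the bound $1-54/\sqrt m$.* We may assume $m\ge54^2$ and ignore the contents with $x_i=0$. Put

$$\varepsilon=4/\sqrt m,\qquad y=(1-\varepsilon)x,\qquad z_i=x_1+\dots+x_i,\qquad \sigma_k=2^{-k}\sqrt m.$$

Let $J=\lfloor\log_4m\rfloor$, so that $1\le\sigma_J<2$. Partition the contents into the groups

$$S_k=\{i:\sigma_{k+1}^2<z_i\le\sigma_k^2\}\quad(0\le k<J),\qquad S_J=\{i:z_i\le\sigma_J^2\}.$$

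The number $N_k$ of live contents in $S_k$ has mean $s_k\le\sigma_k^2$. Give $S_k$ the quota $b_k=\lceil s_k+k\sigma_k\rceil$ for $k<J$, and put $b_J=\lceil\sqrt m\rceil+1$. Then

$$\sum_k b_k\le(1-\varepsilon)m+3\sqrt m+J+2\le m.$$

Run the template with this partition matroid. The live contents have expected total popularity $(1-\varepsilon)U$. By Lemma 1, exactly $(N_k-b_k)^+$ live contents of $S_k$ are uncached.

Let $k<J$. Lemma 3(c) with $\lambda=1/\sigma_k$ and the inequality $u^+\le e^{u-1}$ give $\mathbb E(N_k-b_k)^+\le\sigma_ke^{1-k}$. Every $i\in S_k$ has $p_i\le U/z_i\le4U/\sigma_k^2$. These groups together therefore lose at most

$$\frac{4eU}{\sqrt m}\sum_{k\ge0}(2/e)^k\le\frac{42\,U}{\sqrt m}.$$

If $i\in S_J$ is live and uncached, then at least $b_J$ other contents of $S_J$ are live. Blanking one slot changes their number by at most one. By (4) and Markov's inequality, this event has probability at most

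$$\min\{1,q_iL_i\}\;\mathbb P(N_J\ge b_J-1)\le2y_i\cdot\frac4{\sqrt m}.$$

So $S_J$ loses at most $8U/\sqrt m$. The total shortfall from $U$ is at most $(4+42+8)U/\sqrt m$. ∎

### F. Proof of Theorem 4

We use [13, Theorem 2], which is proved in Section 3 of that paper against the linear relaxation. Applied to two-point values, with zero-valued applicants dropped, it gives the following statement.

> If $v_i\ge0$, $x\in[0,1]^n$ and $\sum_i x_i\le m$, then there is $x'$ with $0\le x'\le x$ and the following property. Make each item $i$ active independently with probability $x_i'$, and select the first $m$ active items in a uniformly random order (all of them if there are fewer). The expected value selected is at least $\varphi_m\sum_i v_ix_i$.

*Proof.* Take $v=p$. Let $\pi_i(u)$ be the probability that fewer than $m$ events occur, among independent events of probabilities $ux_j'$, $j\ne i$. The statement above reads

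$$\sum_i p_ix_i'\int_0^1\pi_i(u)\,du\ge\varphi_mU.\tag{8}$$

Run the template with $y=(1-\varepsilon)x'$ and the uniform matroid of rank $m$. By Lemma 1, the cache holds the $m$ youngest live contents.

In the Poisson model take $\varepsilon=0$. Content $j$ is live with age below $uL$ with probability $ux_j'$, independently of the others. The hit probability is thus the left side of (8).

In the slotted model assume $L>1$ and take $\varepsilon=L^{-1/5}$. Since $1-y_j\ge\varepsilon$, we have $q_j\le y_j/(\varepsilon L)$. Fix $i$ and $1\le t\le L$. Let $B_j$ indicate a birth of $j$ strictly between slots $-t$ and $0$, so that $\mathbb EB_j=y_j(t-1)/L$. Put $G=\mathbf 1\{\sum_{j\ne i}B_j<m\}$.

Replace the $B_j$ by independent copies, one at a time. Each replacement changes $\mathbb EG$ by the covariance of $B_j$ with a function of the other contents whose range has length at most one. By Lemma 3(a), this is at most $\frac12\sqrt{q_jy_j/\varepsilon}\le y_j/(2\varepsilon\sqrt L)$ in absolute value. Hence

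$$\mathbb EG\ge\pi_i\Big(\frac{t-1}L\Big)-\frac m{2\varepsilon\sqrt L}.$$

The probability that $i$ is cached with age $t$ is $q_i\,\mathbb E[D_i(-t)\,G^{(t)}]$. We have $G^{(t)}=G$ unless slot $-t$ contains a birth, which has probability at most $m/L$. As in (5), Lemma 3(a) gives $|\operatorname{Cov}(D_i(-t),G)|\le1/(2\sqrt{\varepsilon L})$. The probability is therefore at least

$$\frac{y_i}L\left[\pi_i\Big(\frac{t-1}L\Big)-\frac m{2\varepsilon\sqrt L}-\frac m{\varepsilon L}-\frac1{2\varepsilon^{3/2}\sqrt L}\right].$$

Sum over $t$, using that $\pi_i$ is nonincreasing, and apply (8). The three error terms, together with the loss $\varepsilon$ from scaling $x'$, total at most $3mL^{-1/5}$.

For the converse, let $L>m$ and take $\lfloor m/(\kappa L)\rfloor$ contents of popularity $\kappa$, together with filler. Then $U\ge\kappa(m-o(1))$ as $\kappa\to0$. Counting the requests for these contents in a window of length $L$ gives

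$$P^*\le\kappa\,\mathbb E\min\{m,N\}+m\kappa^2,$$

where $N$ is Poisson$(m)$ in the Poisson model and Binomial$(L,m/L)$ in the slotted model. In the first case $\mathbb E\min\{m,N\}=m\varphi_m$. In the second it tends to $m\varphi_m$ as $L\to\infty$. ∎

## VII. Concluding Remarks

Under Poisson requests, the worst-case fraction of the knapsack bound that an online cache can attain is $\gamma_m$ for arbitrary lifetimes and $\varphi_m$ for equal lifetimes. In the slotted model, the same constants hold in the limits $\eta\to0$ and $L\to\infty$, respectively, and the worst-case relative loss over all systems has order $1/\sqrt m$.

We have not shown that the term $2\eta^{1/4}$ can be removed from Theorem 1. By (6), it would suffice to prove that each $A_i$ is nonpositively correlated with every nondecreasing function of the other live indicators. Our policies also require known popularities, and we leave the cost of learning them open.
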